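\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\Ds}{\mathscr{D}}
\newcommand{\Qs}{\mathscr{Q}}
\newcommand{\Ss}{\mathscr{S}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\adom}{\mathit{adom}}
\newcommand{\const}{\mathit{const}}
\newcommand{\FO}{\mathrm{FO}}
\newcommand{\EP}{\exists^{+}\mathrm{FO}}
\newcommand{\AC}{\mathrm{AC}^0}
\newcommand{\PT}{\mathrm{PTIME}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\UCQ}{\mathrm{UCQ}}
\newcommand{\ACQ}{\mathrm{ACQ}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\cl}[1]{\langle #1\rangle}

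\title{Universal Languages for Tractable Ontology Mediated Query Answering
beyond Computable Rewritings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ontology language is universal for a family of languages if it belongs to
the family and expresses everything that its members express. Zhang et al.\
(2020) ruled out universal languages for first-order rewritable, $\AC$ and
$\PT$ query answering, provided that a single algorithm computes the rewriting
from the ontology and the query. We remove this proviso. Assume that query
answering is recursively enumerable, that ontologies are closed under logical
consequence and renaming of constants, and that the data schema and the query
schema each have a symbol of arity at least two. Under the usual notion of data
complexity, which only asks that rewritings exist, there is no universal
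language for conjunctive queries, for acyclic ones, or for unions of
conjunctive queries. If each ontology must have its own rewriting algorithm,
the answer depends on the queries. For conjunctive queries a universal language
exists. For their unions there is none in the first-order and $\AC$ cases, and
there is one in the $\PT$ case if and only if $\PT=\NP$. We also show that
every language with decidable query answering for acyclic conjunctive queries
fails to express some finite unification set of existential rules.
\end{abstract}

\section{Introduction}

In ontology mediated query answering (OMQA), a query is evaluated against a
database together with a logical theory of the application domain
\citep{Poggi}. Since databases are large, ontology languages are designed to
have low data complexity. Well-known examples are DL-Lite \citep{DLLite} and
the linear and guarded existential rules \citep{CGL}. One would like to replace
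this variety by a single \emph{universal} language, which is tractable and
expresses whatever any tractable language expresses.

Some completeness results are known when tractability is not required.
Tuple-generating dependencies (TGDs) express all recursively enumerable (r.e.)
homomorphism-closed queries \citep{RT}, and disjunctive embedded dependencies
(DEDs) define all r.e.\ ontologies \citep{ZZY,Zhang21}. \citet{BCKRT} captured
the decidable homomorphism-closed queries by chase-terminating TGDs, and showed
by diagonalization that no r.e.\ class of such rule sets does so.

The closest work to ours is that of \citet{ZZYFJ}. Their Theorem~1 states that
there is no universal language for first-order rewritable, $\AC$ or $\PT$ OMQA
if the query schema has a symbol of arity at least two and the query class lies
between the acyclic conjunctive queries (ACQs) and the unions of conjunctive
queries (UCQs). They also proposed locality as an approximation of first-order
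rewritability for which a universal language can be sought.

That theorem concerns \emph{uniform} tractability: one algorithm must compute a
rewriting from the theory and the query, and the proof diagonalizes against
this algorithm. Two weaker readings, which their Remark~1 leaves aside, are
equally natural. Under \emph{effective} tractability, each ontology has its own
algorithm for rewriting queries. Under \emph{pointwise} tractability, a
rewriting merely exists for each ontology and each query. The last reading is
the usual meaning of data complexity.

We settle both readings for languages with r.e.\ query answering, where
ontologies are closed under consequence and renaming of constants. The table
gives the answers when both schemas have a symbol of arity at least two.

\begin{center}
\begin{tabular}{l|c|c|c}
Universal language? & CQs or ACQs & UCQs & UCQs\\
 & $\FO$, $\AC$, $\PT$ & $\FO$, $\AC$ & $\PT$\\ \hline
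uniform \citep{ZZYFJ} & no & no & no\\
effective (Theorems~\ref{thm:ucq}, \ref{thm:eff}) & yes & no & iff $\PT=\NP$\\
pointwise (Theorem~\ref{thm:point}) & no & no & no
\end{tabular}
\end{center}

Our contributions go beyond the table in three respects. First, the last row
holds even against languages whose ontology mediated queries are merely
decidable. It also extends to other query classes: for a decidable class of
constant-free UCQs, a universal language exists exactly when the data schema is
monadic or the class is finite up to equivalence (Theorem~\ref{thm:dich}).
Second, for UCQs over schemas as in the table, a language that subsumes all
uniformly first-order rewritable languages must have coNP-hard data complexity,
and coNP suffices. Third, under the hypotheses of \citet{ZZYFJ}, we strengthen
the first row: a language with decidable query answering, of whatever
complexity, misses the ontology of some finite unification set of TGDs
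(Theorem~\ref{thm:fus}).

\section{Preliminaries}

\noindent\textbf{Databases and Queries.}
Schemas are finite nonempty sets of relation symbols of positive arity. A
schema is \emph{monadic} if all its symbols are unary. An \emph{instance} $I$
is a set of facts, $\adom(I)$ is the set of its elements, and a \emph{database}
is a finite nonempty instance. Homomorphisms may move constants unless we say
otherwise. \emph{Fresh} elements differ from all constants under discussion.

All queries are boolean and may contain constants. A \emph{conjunctive query}
(CQ) $p$ is a finite nonempty set of relational atoms, read as an existentially
closed conjunction. Its nonempty subsets are its \emph{subqueries}, and $[p]$
is the database obtained by turning its variables into fresh constants. A UCQ
$q$ is a finite nonempty disjunction of CQs. We write $\const(q)$ for its set
of constants and $|q|$ for the largest number of atoms in a disjunct. An ACQ is
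a CQ with an acyclic Gaifman graph. A \emph{query class} is a decidable set of
UCQs closed under renaming of variables and of constants. Entailment of a UCQ
by finitely many UCQs is decidable.

\medskip\noindent\textbf{Rewritings.}
We use five formats for describing a class of databases: existential positive
sentences ($\EP$, including the false sentence); such sentences with
inequalities ($\EP(\neq)$); first-order sentences ($\FO$); $\FO(+,\times)$
sentences that are correct under every ordering of the active domain ($\AC$);
and polynomially clocked Turing machines ($\PT$). See \citet{Imm} for
background. A description in format $\Cl$ is a \emph{$\Cl$-rewriting}. Each
format can be evaluated effectively, is effectively closed under conjunction
and renaming of constants, and translates effectively into the next.

\begin{lem}\label{lem:small}
Let $B$ be a finite set of constants, and $\mathcal K$ a class of databases
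over a fixed schema, each containing all constants of $B$. Suppose that
$\mathcal K$ is closed under homomorphisms (resp., injective homomorphisms)
fixing $B$, and that each member has a subset in $\mathcal K$ with at most $n$
facts. Then $\mathcal K$ has an $\EP$-rewriting (resp., an
$\EP(\neq)$-rewriting). It can be computed from $B$, $n$ and a decision
procedure for $\mathcal K$.
\end{lem}
\begin{proof}
Up to isomorphisms fixing $B$, finitely many members have at most $n$ facts. In
each, turn the constants outside $B$ into existential variables, and in the
injective case require all terms to be distinct. Take the disjunction.
\end{proof}

\noindent\textbf{Dependencies.}
A TGD is a constant-free rule
$\varphi(\vec x,\vec y)\to\exists\vec z\,\psi(\vec x,\vec z)$, where $\varphi$
and $\psi$ are conjunctions of relational atoms and $\varphi$ may be empty. The
\emph{chase} of $I$ with a set $\Sigma$ of TGDs applies the rules fairly, one
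at a time, using fresh elements for $\vec z$. It satisfies a UCQ $q$ iff
$I\cup\Sigma\vDash q$. A finite $\Sigma$ is a \emph{finite unification set}
\citep{BLMS} if $\{D: D\cup\Sigma\vDash q\}$ has an $\EP$-rewriting for every
schema and every CQ $q$. Here both $D$ and $q$ may use all symbols of $\Sigma$.

\medskip\noindent\textbf{Encoding into One Relation.}
We use the standard encoding by oriented paths \citep[cf.][]{FV}. Let $R$ have
arity at least two, and read $R(a,b,\dots,b)$ as an arc from $a$ to $b$. Given
a schema $\Ss$, number all argument positions of all its symbols by
$1,\dots,m$, and put $\ell=m+2$. Let $\pi_k$ be the path made of $k+1$ forward
arcs, one backward arc and $\ell-k$ forward arcs. For an $\Ss$-instance $I$,
the instance $I^\flat$ has a fresh \emph{top} for each fact $P(a_1,\dots,a_r)$
and, for each $j$, a fresh copy of $\pi_k$ from $a_j$ to that top, where $k$ is
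the number of the $j$-th position of $P$. For a UCQ $q$ we define $q^\flat$ in
the same way in each disjunct, the new vertices being existential variables.

\begin{lem}\label{lem:flat}
The homomorphisms from $I$ to $J$ are exactly the restrictions to $\adom(I)$ of
the homomorphisms from $I^\flat$ to $J^\flat$. Hence $J\models q$ iff
$J^\flat\models q^\flat$.
\end{lem}
\begin{proof}
A homomorphism from $I$ to $J$ clearly extends. For the converse, assign levels
so that each arc goes up by one, original elements have level $0$, and tops
have level $\ell$. Inner vertices of paths have levels $1,\dots,\ell-1$. A
homomorphism shifts levels by a constant on each path. As the path spans all
levels, the shift is $0$. So the interior of a path is mapped into the interior
of a single path, and its ends to the ends of that path. Both paths have
$\ell+2$ arcs, so they are copies of the same $\pi_k$. The paths of one fact
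share their top, so they are mapped to the corresponding paths of one fact.
\end{proof}

\section{Ontologies, Languages and Tractability}

Fix disjoint schemas $\Ds$ and $\Qs$, and a query class $\Q$ over $\Qs$. A pair
$(D,q)$ is \emph{admissible} if $D$ is a $\Ds$-database, $q\in\Q$ and
$\const(q)\subseteq\adom(D)$. For fixed $q$, this is an $\EP$ condition on $D$.

\begin{defn}
An \emph{ontology} is a set $O$ of admissible pairs such that:
\begin{enumerate}
\item[(O1)] if $(D,q_1),\dots,(D,q_n)\in O$, $q_1\wedge\dots\wedge q_n\vDash p$
and $(D,p)$ is admissible, then $(D,p)\in O$;
\item[(O2)] if $(D,q)\in O$ and $h$ is an injective homomorphism from $D$ to a
$\Ds$-database $D'$, then $(D',h(q))\in O$.
\end{enumerate}
We write $O[q]$ for $\{D:(D,q)\in O\}$.
\end{defn}

For a constant-free theory $\Sigma$, the set $\sem\Sigma$ of admissible pairs
with $D\cup\Sigma\vDash q$ is an ontology. Compared with \citet{ZZYFJ},
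condition (O1) merges closure under conjunctions and implications, and (O2)
includes closure under renaming of constants, as in \citet{Zhang21}.
Theorems~\ref{thm:point} and~\ref{thm:fus} use no closure condition on the
given language, so they also apply under the earlier definition.

For a set $F$ of admissible pairs, let $\cl F$ be the least ontology containing
$F$. An admissible pair $(D,p)$ lies in $\cl F$ iff $p$ follows from finitely
many queries $h(q)$, where $(D',q)\in F$ and $h$ is an injective homomorphism
from $D'$ to $D$. Thus $\cl F$ is r.e.\ if $F$ is, and decidable if $F$ is
finite, uniformly in both cases.

\begin{defn}
A \emph{language} $\La=(T,M)$ consists of a decidable set $T$ of
\emph{theories} and a map $M$ from theories to ontologies. It \emph{defines}
the ontologies $M(t)$. It is \emph{enumerable} (resp., \emph{decidable}) if
$\{(t,D,q):t\in T,\ (D,q)\in M(t)\}$ is r.e.\ (resp., decidable). It is
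\emph{universal} for a family of languages if it belongs to the family and
defines every ontology defined by a member.
\end{defn}

Every decidable class of finite sets of TGDs, DEDs or constant-free first-order
sentences gives an enumerable language.

\begin{defn}
An ontology $O$ is \emph{pointwise $\Cl$-rewritable} if $O[q]$ has a
$\Cl$-rewriting for every $q\in\Q$, and \emph{effectively $\Cl$-rewritable} if
one can be computed from $q$. A language is pointwise (resp., effectively)
$\Cl$-rewritable if it is enumerable and all its ontologies have that property.
It is \emph{uniformly $\Cl$-rewritable} if a $\Cl$-rewriting of $M(t)[q]$ can
be computed from $(t,q)$.
\end{defn}

Uniformly rewritable languages are decidable. If $O$ is effectively
$\Cl$-rewritable, then the language whose only theory denotes $O$ is uniformly
$\Cl$-rewritable. If $O$ is r.e.\ and pointwise $\Cl$-rewritable, then that
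language is pointwise $\Cl$-rewritable. So one missing ontology of the right
kind refutes universality.

Finally, we need a condition on query classes. For a CQ $p$ and $k\ge1$, let
$p^{(k)}$ be the conjunction of all subqueries of $p$ with at most $k$ atoms,
with their variables renamed apart. It follows from $p$ and has the same
constants.

\begin{defn}
$\Q$ is \emph{bounded} if there is a $k$ such that $p^{(k)}\vDash q$ for every
$q\in\Q$ and every disjunct $p$ of $q$.
\end{defn}

In that case $q$ is equivalent to $\bigvee_p p^{(k)}$. A constant-free class is
bounded iff it is finite up to equivalence. In particular, if $\Qs$ is not
monadic, then every class containing $\ACQ$ is unbounded, since it contains all
directed paths.

\section{Nonexistence of Universal Languages}

\subsection{Pointwise Tractability}

Our first theorem makes no assumption on how rewritings are found.

\begin{thm}\label{thm:point}
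Suppose that $\Ds$ is not monadic, and that $\Q$ is unbounded or $\Q=\UCQ$. Let
$\La=(T,M)$ be an enumerable language in which every class $M(t)[q]$ is
decidable. Then some r.e.\ and pointwise $\EP$-rewritable ontology is not
defined in $\La$. If $\La$ is decidable, this ontology can be chosen
effectively $\EP$-rewritable.
\end{thm}

\begin{cor}\label{cor:point}
Under these assumptions on $\Ds$ and $\Q$, and for each of the five formats
$\Cl$, neither the pointwise nor the uniformly $\Cl$-rewritable languages have
a universal language.
\end{cor}

We cannot simply reverse an answer of $\La$, because its negative answers are
never observed. Instead we give each theory infinitely many switches, and turn
on a new one whenever the theory has caught up with us. A theory that always
catches up enumerates an undecidable set. This waiting strategy resembles the
argument of \citet{Gold} against learning all finite languages together with an
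infinite one. The main task is to build the switches so that each query is
affected by those of only finitely many theories.

\begin{proof}[Proof of Theorem~\ref{thm:point}]
We begin with the switches.

\begin{claim}\label{cl:switch}
There are computable families of queries $q_i\in\Q$ and databases $D_{i,j}$
$(i\ge1,\ j\ge0)$, and an ontology $O_V$ for each sequence
$V=(V_1,V_2,\dots)$ of subsets of $\mathbb N$, such that:
\begin{enumerate}
\item[(a)] $(D_{i,j},q_i)\in O_V$ iff $j\in V_i$;
\item[(b)] if the $V_i$ are uniformly r.e., then $O_V$ is r.e.;
\item[(c)] if all $V_i$ are finite, then $O_V$ is pointwise $\EP$-rewritable,
and effectively so if a complete list of $V_i$ can be computed from $i$.
\end{enumerate}
\end{claim}

\begin{proof}
Let $\Ss$ extend $\Qs$ by unary symbols $\mathit{First}$, $\mathit{Last}$,
$\mathit{Pad}$ and a binary symbol $\mathit{Next}$. Let $\flat$ encode $\Ss$
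into a symbol of $\Ds$. For $n=2^i3^j$, define the CQ
\[
\mu_{i,j}=\mathit{First}(y_0)\wedge\mathit{Next}(y_0,y_1)\wedge\dots\wedge
\mathit{Next}(y_{n-1},y_n)\wedge\mathit{Last}(y_n).
\]
Then $[\mu_{i,j}]\models\mu_{i',j'}$ only if $(i,j)=(i',j')$.

\smallskip\noindent\emph{Case 1: $\Q$ is unbounded.}
Given $i$, search for $q_i\in\Q$ and a disjunct $p_i$ of $q_i$ such that
$r_i=p_i^{(i)}$ does not entail $q_i$. Let $\Gamma_V$ consist of the rules
\[
P(\vec x)^\flat\to P(\vec x)\quad(P\in\Qs),\qquad\qquad
\sigma_{i,j}:\ (r_i\wedge\mu_{i,j})^\flat\to p_i\quad(j\in V_i).
\]
We call the former \emph{decoding rules}. In $\sigma_{i,j}$, the constants of
$p_i$ are replaced throughout by distinct universal variables, and the original
variables of $p_i$ are existential. Let $\Gamma_V(D)$ be the $\Qs$-instance
obtained by applying each rule once to each match of its body in $D$. Let $O_V$
be the set of admissible pairs with $\Gamma_V(D)\models q$. A homomorphism from
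$D$ to $D'$ extends to one from $\Gamma_V(D)$ to $\Gamma_V(D')$. Hence $O_V$ is
an ontology, and $O_V[q]$ is closed under homomorphisms fixing $\const(q)$.
Property (b) is immediate.

For (a), put
\[
D_{i,j}=\bigl([r_i]\cup[\mu_{i,j}]\cup
\{\mathit{Pad}(c):c\in\const(q_i)\}\bigr)^\flat .
\]
By Lemma~\ref{lem:flat}, the decoding rules produce exactly $[r_i]$ on this
database, and no other rule except $\sigma_{i,j}$ can apply. If $j\notin V_i$,
the output is $[r_i]$, which falsifies $q_i$. If $j\in V_i$, the output
satisfies $p_i$, and hence $q_i$.

For (c), fix $q$. We show that deleting all $\sigma_{i,j}$ with $i\ge|q|$ does
not change $O_V[q]$. Let $K\subseteq\Gamma_V(D)$ be the image of a disjunct of
$q$, and consider an application of such a rule. The facts of $K$ that it
produces, if any, come from a subquery of $p_i$ with at most $i$ atoms. A copy
of this subquery occurs in $r_i$, and the decoding rules produce the image of
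$r_i$ under the match of the body. So these facts can be mapped into the output
of the decoding rules by moving only the fresh elements of this application.
Different applications have disjoint fresh elements. The maps therefore combine
into a match of $q$ that needs none of the deleted rules.

Only finitely many rules remain. Thus $O_V[q]$ is decidable, and membership is
witnessed by at most $|q|$ matches of rule bodies and one fact for each
constant of $q$. Lemma~\ref{lem:small} gives (c).

\smallskip\noindent\emph{Case 2: $\Q=\UCQ$.}
By Case 1 we may assume that $\Qs$ is monadic. Pick $A\in\Qs$. Let $n(D)$ be
the least $i$ such that $D\models\mu_{i,j}^\flat$ for some $j\in V_i$, or
$\infty$ if there is none. For $X\subseteq\adom(D)$ and a fresh $w$, put
\[
I_X=\{P(w):P\in\Qs\}\cup\{A(c):c\in\adom(D)\setminus X\}.
\]
Let $O_V$ be the set of admissible pairs such that $I_X\models q$ whenever
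$|X|<n(D)$. Condition (O1) is clear. If $h:D\to D'$ is an injective
homomorphism, then $n(D')\le n(D)$, and $h$ induces a homomorphism from
$I_{h^{-1}(X')}$ to $I_{X'}$. This gives (O2). Upper bounds on $n(D)$ can be
enumerated from $V$, which gives (b).

Every variable can be sent to $w$, so whether $I_X\models q$ depends only on
$q$ and $X\cap\const(q)$. If no $X\subseteq\const(q)$ falsifies $q$, then all
admissible pairs $(D,q)$ lie in $O_V$. Otherwise let $d$ be the least size of
such an $X$. An admissible pair $(D,q)$ then lies in $O_V$ iff $n(D)\le d$.
When the $V_i$ are finite, this is a finite disjunction of queries
$\mu_{i,j}^\flat$, which proves (c). For (a), take
$q_i=A(c_1)\vee\dots\vee A(c_i)$, for which $d=i$, and define $D_{i,j}$ as in
Case 1 without $[r_i]$.
\end{proof}

We may assume $T\neq\emptyset$. Let $t_1,t_2,\dots$ enumerate $T$, with
repetitions allowed, and put $W_i=\{j:(D_{i,j},q_i)\in M(t_i)\}$. By
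Claim~\ref{cl:switch}, it suffices to find uniformly r.e.\ finite sets
$V_i\neq W_i$.

Let $W_{i,s}$ be the finite part of $W_i$ enumerated within $s$ steps. Let
$a_0,a_1,\dots$ be a computable enumeration, without repetitions, of an
undecidable r.e.\ set $H$. Put $a_0$ into $V_i$. Having put in $a_0,\dots,a_n$,
search for an $s$ with $W_{i,s}=\{a_0,\dots,a_n\}$, and put in $a_{n+1}$ if one
is found.

If every search succeeds, the stages found are unbounded, so $W_i=H$. This is
impossible because $M(t_i)[q_i]$ is decidable. Hence $V_i$ is finite and
differs from every $W_{i,s}$. It follows that $V_i\neq W_i$.

If $\La$ is decidable, take $V_i=\{0\}\setminus W_i$ instead. This set differs
from $W_i$, and it can be listed from $i$.
\end{proof}

\subsection{Effective Tractability and Unions}

In general, the ontology constructed above need not have computable rewritings.
For UCQs, the ontologies that do have them already force intractability.

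\begin{thm}\label{thm:ucq}
Suppose that neither $\Ds$ nor $\Qs$ is monadic, and that $\Q=\UCQ$. Let
$\La=(T,M)$ be an enumerable language that defines every effectively
$\EP(\neq)$-rewritable ontology. Then some class $M(t)[q]$ is coNP-hard and is
not in $\AC$.
\end{thm}

\begin{cor}\label{cor:ucq}
Let $\Ds$, $\Qs$ and $\Q$ be as above. Suppose that $\Cl\in\{\FO,\AC\}$, or
that $\Cl=\PT$ and $\PT\neq\NP$. Then no pointwise $\Cl$-rewritable language
defines all ontologies of the uniformly $\FO$-rewritable languages. In
particular, the effectively $\Cl$-rewritable languages have no universal
language.
\end{cor}

Finitely many pairs can force an ontology to guess a colouring of the data.
Such disjunctive knowledge is the usual source of coNP-hardness
\citep[cf.][]{LW}. To stay tractable, a theory containing these pairs must also
report a monochromatic edge on some colourable graph. We wait until it does so,
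and construct an ontology that makes such reports only on larger databases.

\begin{proof}[Proof of Theorem~\ref{thm:ucq}]
Fix $R_0\in\Ds$ of arity at least two. Let $G(D)$ be the graph on $\adom(D)$
whose edges are the pairs $(a,b)$ with $a\ne b$ and $R_0(a,b,\dots,b)\in D$.
Let $\Ss$ consist of binary symbols $E,N$ and unary symbols $A_1,A_2,A_3$, and
let $\flat$ encode $\Ss$ into a symbol of $\Qs$. The \emph{basic queries} of
$D$ are
\begin{itemize}
\item $E(a,b)^\flat$ for each edge $(a,b)$ of $G(D)$;
\item $N(a,b)^\flat$ for all distinct $a,b\in\adom(D)$;
\item $(A_1(a)\vee A_2(a)\vee A_3(a))^\flat$ for each $a\in\adom(D)$.
\end{itemize}
An ontology is \emph{colouring} if it pairs every $D$ with all its basic
queries. By (O2), it is enough to check this for databases with at most two
facts, up to isomorphism. So the set $T_0$ of theories whose ontology is
colouring is r.e. It is nonempty, since $\La$ defines the ontology of all
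admissible pairs. For $m\ge2$, put
\[
u_m=\bigvee_{c=1}^3\exists x_1\dots x_m\Bigl(E(x_1,x_2)\wedge A_c(x_1)\wedge
A_c(x_2)\wedge\bigwedge_{k\ne l}N(x_k,x_l)\Bigr).
\]
For any map $\chi:\adom(D)\to\{1,2,3\}$, let $K^-(D,\chi)$ consist of the $E$-
and $N$-facts listed above and the facts $A_{\chi(a)}(a)$.

\begin{claim}\label{cl:hard}
If $t\in T_0$, $|\adom(D)|\ge m$ and $G(D)$ is not $3$-colourable, then
$(D,u_m^\flat)\in M(t)$.
\end{claim}
\begin{proof}
An instance satisfying the basic queries of $D$ contains a homomorphic image of
$K^-(D,\chi)^\flat$ for some $\chi$. Some edge is monochromatic under $\chi$,
so $K^-(D,\chi)\models u_m$. Hence the basic queries entail $u_m^\flat$, and
(O1) applies.
\end{proof}

Suppose that, for some $t\in T_0$ and $m\geq 2$, no $D\in M(t)[u_m^\flat]$ has
a $3$-colourable graph. By Claim~\ref{cl:hard}, this class agrees with
non-$3$-colourability on databases with at least $m$ constants.
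Non-$3$-colourability is coNP-complete under first-order reductions
\citep{Imm}, and a graph can be padded with $m$ disjoint edges. So the class is
coNP-hard. It is not in $\AC$, since parity is not \citep{FSS}. The theorem
holds in this case.

Now assume that there are no such $t$ and $m$. We derive a contradiction. Let
$t_1,t_2,\dots$ enumerate $T_0$. As $\La$ is enumerable, we can compute from
$i$ a database $D_i$ such that
\begin{equation}\label{eq:wrong}
G(D_i)\text{ is $3$-colourable}\quad\text{and}\quad
(D_i,u_{2i}^\flat)\in M(t_i).
\end{equation}
Choose a computable sequence $s_1<s_2<\cdots$ with $s_i>|\adom(D_i)|$. Let
$g(D)$ be the number of $i$ with $s_i\le|\adom(D)|$. Then $g(D_i)<i$.

We extend $K^-(D,\chi)$ to an instance $K(D,\chi)$. For each
$B\subseteq\adom(D)$ with $|B|\le g(D)$, take a set $Y_B$ of $g(D)$ fresh
elements, these sets being pairwise disjoint. Add all $\Ss$-facts over
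$B\cup Y_B$ that have an argument in $Y_B$, except those of the form $N(y,y)$.
Define
\[
O=\{(D,q)\text{ admissible}: K(D,\chi)^\flat\models q\text{ for all }\chi\}.
\]

\begin{claim}\label{cl:eff}
$O$ is a colouring ontology and is effectively $\EP(\neq)$-rewritable.
\end{claim}
\begin{proof}
Clearly $O$ is decidable, satisfies (O1), and pairs each $D$ with its basic
queries. Let $h:D\to D'$ be an injective homomorphism and $\chi'$ a colouring
of $\adom(D')$. Since $g(D)\le g(D')$, we can extend $h$ to a homomorphism from
$K(D,\chi'\circ h)$ to $K(D',\chi')$ by injecting each $Y_B$ into $Y_{h(B)}$.
With Lemma~\ref{lem:flat}, this gives (O2).

Fix $q$, and put $B=\const(q)$ and $n=2|q|+|B|$. By Lemma~\ref{lem:small}, it
suffices to show that every $D\in O[q]$ has a subset in $O[q]$ whose size is
bounded computably in $q$. If $|\adom(D)|<s_n$, take $D$ itself. Otherwise let
$D'\subseteq D$ consist of all facts over $B$, one fact for each constant in
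$B$, and at most $s_n$ further facts ensuring $|\adom(D')|\ge s_n$. Then
$g(D')\ge n$.

Let $\chi'$ be a colouring of $\adom(D')$, and extend it to a colouring $\chi$
of $\adom(D)$. As $K(D,\chi)^\flat\models q$, there is a set
$K_0\subseteq K(D,\chi)$ of at most $|q|$ facts with $K_0^\flat\models q$. Map
$K_0$ to $K(D',\chi')$ by fixing $B$ and injecting the at most $2|q|$ other
elements into $Y_B$. Facts over $B$ are preserved by the choice of $D'$. All
other facts are preserved because $K_0$ has no fact $N(y,y)$. Hence
$K(D',\chi')^\flat\models q$, and so $D'\in O[q]$.
\end{proof}

By Claim~\ref{cl:eff} and the hypothesis on $\La$, we have $O=M(t_i)$ for some
$i$. Let $\chi$ be a proper $3$-colouring of $G(D_i)$. By \eqref{eq:wrong} and
Lemma~\ref{lem:flat}, $K(D_i,\chi)\models u_{2i}$. A match consists of $2i$
distinct elements that are pairwise related by $N$. If one of them lies in some
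$Y_B$, then all lie in $B\cup Y_B$, which has at most $2g(D_i)<2i$ elements. So
all lie in $\adom(D_i)$. But then $\chi$ has a monochromatic edge, a
contradiction.
\end{proof}

\subsection{Decidable Languages and Finite Unification Sets}

We return to the hypotheses of \citet{ZZYFJ}, which allow a monadic data
schema. We assume less about the language than they do, and obtain a missing
ontology given by rules that are rewritable in the standard, unrestricted
sense.

\begin{thm}\label{thm:fus}
Suppose that $\Qs$ is not monadic and that $\ACQ\subseteq\Q$. For every
decidable language $\La$ there is a finite unification set $\Sigma$, with
auxiliary symbols of arity at most two, such that $\sem\Sigma$ is effectively
$\EP$-rewritable and is not defined in $\La$.
\end{thm}

The rules are designed so that rewriting a query runs a counter machine.
Arbitrary queries describe arbitrary configurations, so the machine must halt
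from all of them. Machine simulations are classical in the study of Datalog
boundedness \citep{GMSV}. The rules called \emph{pins} below, which make
dangling atoms redundant, follow an idea of \citet{OMCR}.

A \emph{counter machine} has finitely many states and counters. A non-halting
state $s$ either increments a counter and goes to a state $s'$, or tests a
counter. A test goes to $s'$ if the counter is zero, and otherwise decrements
it and goes to $s''$. The next lemma goes back to \citet{Davis} and
\citet{Shep}. We prove the form that we need.

\begin{lem}\label{lem:mortal}
For every decidable $W\subseteq\mathbb N$ there is a two-counter machine that
halts from every configuration, with a state $0$ and a halting state
$\mathrm{acc}$, such that $(0,2^n,0)$ leads to $(\mathrm{acc},0,0)$ iff
$n\in W$.
\end{lem}
\begin{proof}
Take a counter machine $P$ deciding $W$. Add counters for an input, a bound, a
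clock and scratch space, and repeat the following round. Increment the bound.
Clear the clock, the scratch counter and the counters of $P$. Copy the input
into $P$ and the bound into the clock, restoring the originals through the
scratch counter. Run $P$, spending one clock unit per step. If $P$ halts, halt
with its verdict; if the clock runs out, begin a new round.

Each loop within a round decreases a counter that it does not increase. So from
any configuration the machine halts or begins a round. From then on the input
is the same in every round and the bound grows, so the machine halts.

Now apply the simulation of \citet{Minsky}, which stores all counters as
exponents of primes in the first counter, the input being the exponent of $2$.
Each instruction becomes a block that multiplies by a prime or tries to divide
by it. Each loop in a block decreases a counter that it does not increase, and
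the block ends with a loop emptying the second counter. Let each block begin by
rejecting if the first counter is zero. From any configuration, the machine
then halts or begins a block with counters $(a,0)$, $a\ge1$. These encode a
configuration of the previous machine, so it halts. On acceptance, it clears
the first counter and enters $\mathrm{acc}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fus}]
Let $\Ss$ consist of a new unary symbol $Z$ and new binary symbols $S,C_0$. Let
$\flat$ encode $\Ss$ into a symbol of $\Qs$. Put
\[
p_m=Z(x_0)\wedge S(x_0,x_1)\wedge\dots\wedge S(x_{m-1},x_m)\wedge
C_0(x_m,z)\wedge Z(z).
\]
Each $p_m^\flat$ is a constant-free oriented path, and so lies in $\Q$. Write
$\La=(T,M)$, assume $T\ne\emptyset$, and enumerate $T$ as $t_0,t_1,\dots$. Fix
a $\Ds$-database $D_0$. The set
\[
W=\{n:(D_0,p_{2^n}^\flat)\notin M(t_n)\}
\]
is decidable. Take a machine for $W$ from Lemma~\ref{lem:mortal}.

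The \emph{machine schema} consists of $Z$, $S$ and a binary symbol $C_s$ for
each state $s$. Write $C^1_s(x,z)$ for $C_s(x,z)$ and $C^2_s(x,z)$ for
$C_s(z,x)$. Let $\Sigma_0$ contain (inc) for each state $s$ that increments
counter $e$, (zero) and (dec) for each state $s$ that tests counter $e$, the
rule (acc), and the pins for all $s$ and $e$:
\begin{gather*}
S(x,y)\wedge C^e_{s'}(y,z)\to C^e_s(x,z)\tag{inc}\\
Z(x)\wedge C^e_{s'}(x,z)\to\exists y\,\bigl(Z(y)\wedge C^e_s(y,z)\bigr)
\tag{zero}\\
C^e_{s''}(x,z)\to\exists y\,\bigl(S(x,y)\wedge C^e_s(y,z)\bigr)\tag{dec}\\
Z(x)\wedge Z(z)\to C_{\mathrm{acc}}(x,z)\tag{acc}\\
\top\to\exists y\,Z(y),\quad
\mathit{Dom}(x)\to\exists y\,S(x,y),\quad
\mathit{Dom}(z)\to\exists y\,C^e_s(y,z).\tag{pins}
\end{gather*}
Here $\mathit{Dom}(x)$ ranges over the atoms of the machine schema that have
distinct variables and contain $x$, with one rule for each. Let $\Sigma$ extend
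$\Sigma_0$ by the \emph{output rules} $P(\vec x)\to P(\vec x)^\flat$ for
$P\in\Ss$.

\begin{claim}\label{cl:sim}
$\Sigma_0\vDash p_{2^n}$ iff $n\in W$.
\end{claim}
\begin{proof}
Call a configuration \emph{good} if it leads to $(\mathrm{acc},0,0)$. Say that
an element \emph{represents} $a$ if it ends an $S$-walk of length $a$ that
starts in $Z$. For every good $(s,a,b)$, each model of $\Sigma_0$ has a fact
$C_s(u,v)$ in which $u$ and $v$ represent $a$ and $b$. This follows by backward
induction along the run, starting with the first pin and (acc). It gives the
``if'' direction.

Conversely, consider the structure on $\mathbb N\cup\{\infty\}$ in which
$Z=\{0\}$, $S$ is the successor relation together with $(\infty,\infty)$, and
$C_s(a,b)$ holds iff $\infty\in\{a,b\}$ or $(s,a,b)$ is good. It is a model of
$\Sigma_0$, the last pin being witnessed by $\infty$. It satisfies $p_{2^n}$
only if $(0,2^n,0)$ is good.
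\end{proof}

Next we define two kinds of rewriting steps on CQs over the machine schema. We
allow the empty CQ, which is true.
\begin{enumerate}
\item Replace an instance of the head of (inc) or (acc) by the corresponding
instance of the body. For (inc), use a fresh variable $y$.
\item Choose a variable $y$ and an existential rule such that the atoms
containing $y$ use exactly the symbols in the head, and each contains $y$ only
in the position of the existential variable. Identify the other arguments of
those of these atoms that have the same symbol. The step is unavailable if this
equates distinct constants. The atoms containing $y$ now form an instance of
the head. For a pin, delete them. Otherwise replace them by the corresponding
instance of the body, reusing $y$ for $x$ in (zero).
\end{enumerate}
The \emph{descendants} of $p$ are the CQs reachable from $p$ in zero or more
steps.

\begin{claim}\label{cl:rew}
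Let $I$ be a finite, possibly empty, instance and $p$ a CQ, both over the
machine schema, with $\const(p)\subseteq\adom(I)$. Then
$I\cup\Sigma_0\vDash p$ iff $I$ satisfies a descendant of $p$.
\end{claim}
\begin{proof}
In a model of $I\cup\Sigma_0$, a match of the result of a step gives a match of
the preceding query by applying the rule. For pins, note that the model is
nonempty and that all its elements satisfy $\mathit{Dom}$. This proves ``if''.

For the converse, let $I=I_0\subseteq I_1\subseteq\cdots$ be the chase, and $h$
a match of $p$ in $I_k$, $k\geq1$. Suppose some atom is mapped into
$I_k\setminus I_{k-1}$. We find a step whose result has a match in $I_k$ with
fewer such atoms. The claim then follows by induction on $k$ and on the number
of these atoms.

If $I_k$ was produced by (inc) or (acc), apply step 1 to such an atom.
Otherwise, choose a variable $y$ that $h$ maps to the fresh element. All atoms
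containing $y$ are mapped to the new facts. There is at most one new fact per
symbol, and it contains the fresh element exactly once. So $y$ occurs only in
the required positions, and the identifications of step 2 agree with $h$. If
the atoms use all symbols in the head, apply step 2 with this rule. If they use
only one of its two symbols, apply step 2 with the pin for that symbol and
position. In each case we remove atoms mapped to new facts and add only atoms
matched in $I_{k-1}$.
\end{proof}

\begin{claim}\label{cl:term}
Every CQ has finitely many descendants up to renaming of variables, and they
can be computed.
\end{claim}
\begin{proof}
By K\H{o}nig's lemma, it suffices to exclude an infinite sequence of steps.
Call the atoms $C_s(u,v)$ \emph{control atoms}. No step increases their number,
so after discarding a prefix we may assume that it is constant. Each remaining
step either rewrites exactly one control atom by (inc), (zero) or (dec), or
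uses the pin for $S$ or $Z$. In particular, each control atom can be tracked
along the sequence.

Call the variables introduced by (inc) from now on \emph{young}, and all other
terms \emph{old}. The following invariant holds: each young variable has
exactly one $S$-predecessor, and all its $S$-successors are young. Indeed,
(inc) preserves it. A deleted variable has no $S$-successor, so no young
variable loses its predecessor. Terms are identified only when a deleted
variable has several $S$-predecessors. That variable is then old, and hence so
are all its predecessors. Thus only old terms are identified.

The number of old terms never increases. After discarding another prefix, we
may therefore assume that no old variable is deleted. Give old terms height
$0$, and give a young variable the height of its predecessor plus one. To a
control atom $C_s(u,v)$ assign the configuration with state $s$ whose counters
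are the heights of $u$ and $v$.

A step (inc) increments the relevant counter. A step (dec) deletes a variable,
which must be young, so it decrements a positive counter. A step (zero) acts on
a variable without an $S$-predecessor, which is old, so the counter is zero.
Hence each rewriting of a control atom is one move of the machine. Other steps
leave its configuration unchanged. Since pins decrease the number of atoms,
some control atom is rewritten infinitely often. This is an infinite run,
contrary to Lemma~\ref{lem:mortal}.
\end{proof}

Let $D$ be a database over any schema, and $I$ its set of facts over the
machine schema. Let $U$ be the chase of $I$ with $\Sigma_0$. Write $U^\flat$
for the encoding of the $\Ss$-facts of $U$. Then $D\cup\Sigma\vDash q$ iff
$D\cup U\cup U^\flat\models q$.

A match of a CQ $q$ lies in $D'\cup U'\cup(U')^\flat$ for some $D'\subseteq D$
and $U'\subseteq U$ with at most $|q|$ facts each. Regard $U'$ as a CQ $p$ by
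turning its fresh elements into variables. Up to renaming, there are finitely
many possibilities for $p$. By Claims~\ref{cl:rew} and~\ref{cl:term}, there is
thus a set $I'\subseteq I$, of size bounded in terms of $q$, with
$I'\cup\Sigma_0\vDash p$: take the image of a descendant and one fact for each
constant of $p$. Then $D'\cup I'\cup\Sigma\vDash q$. By Lemma~\ref{lem:small},
$\Sigma$ is a finite unification set.

If $D$ is a $\Ds$-database, then $I=\emptyset$, and an admissible pair $(D,q)$
lies in $\sem\Sigma$ iff $U^\flat\models q$. This holds iff some constant-free
$\Ss$-CQ $p$ with at most $|q|$ atoms satisfies both $[p]^\flat\models q$ and
$\Sigma_0\vDash p$. The condition does not depend on $D$, and it is decidable
by Claims~\ref{cl:rew} and~\ref{cl:term}. So $\sem\Sigma$ is effectively
$\EP$-rewritable. Finally, Lemma~\ref{lem:flat} and Claim~\ref{cl:sim} show
that $(D_0,p_{2^n}^\flat)\in\sem\Sigma$ iff $n\in W$. Hence
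$\sem\Sigma\neq M(t_n)$ for every $n$.
\end{proof}

\begin{rem}
Uniformly rewritable languages are decidable, so Theorem~\ref{thm:fus} implies
Theorem~1 of \citet{ZZYFJ}. Query answering under finite unification sets is
decidable as well \citep{BLMS}. Hence no decidable class of such sets defines
all the ontologies that they define.
\end{rem}

\section{Where Universal Languages Exist}

We now prove the matching positive results. Throughout this section,
$\Cl\in\{\FO,\AC,\PT\}$.

\subsection{A Universal Language for Effective Tractability}

Theorem~\ref{thm:ucq} uses both disjunctions and constants in queries. The next
theorem shows that both are needed, and that its lower bound is tight.

\begin{thm}\label{thm:eff}
For all $\Ds$, $\Qs$ and $\Q$, there is an enumerable language $(T,M)$ that
defines every effectively $\Cl$-rewritable ontology, and in which every class
$M(t)[q]$ is in coNP. It is universal for the effectively $\Cl$-rewritable
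languages in each of the following cases:
\begin{enumerate}
\item $\Q$ consists of CQs;
\item $\Q$ consists of constant-free queries;
\item $\Cl=\PT$ and $\PT=\NP$.
\end{enumerate}
\end{thm}

A theory is a program that claims to compute rewritings. We accept its answers
one by one, for as long as they are consistent with the closure conditions. If
the program diverges or errs, only finitely many pairs have been accepted.

\begin{proof}
Let $\alpha_1,\alpha_2,\dots$ be a computable enumeration of the admissible
pairs, with $\alpha_i=(D_i,q_i)$; the case $\Q=\emptyset$ is trivial. Let $T$
be the set of all programs. A program $t$ \emph{passes stage $s$} if:
\begin{itemize}
\item for each $i\le s$, it halts on $q_i$ and returns a sentence or machine
$t(q_i)$ of the syntax required by $\Cl$, whose value on $D_i$ does not depend
on the ordering;
\item the set $F_s=\{\alpha_i: i\le s,\ t(q_i)\text{ accepts }D_i\}$ satisfies
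$\cl{F_s}\cap\{\alpha_1,\dots,\alpha_s\}=F_s$.
\end{itemize}
Let $F$ be the union of the $F_s$ such that $t$ passes stages $1,\dots,s$, and
put $M(t)=\cl F$. This language is enumerable.

If $t$ passes all stages, then $\cl F=F$, because each member of $\cl F$ lies
in $\cl{F_s}$ for all large $s$. The conjunction of $t(q)$ with the
admissibility condition is then a $\Cl$-rewriting of $M(t)[q]$. If $t$ computes
$\Cl$-rewritings for an ontology $O$, then it passes all stages and $M(t)=O$.

It remains to consider $\cl F$ for finite $F$. Fix $p\in\Q$. For a database
$D$, there are polynomially many queries $h(q)$ with $(D',q)\in F$ and $h$ an
injective homomorphism from $D'$ to $D$. They fail to entail $p$ iff one can
choose a disjunct $r$ of each so that the union of the databases $[r]$, with
variables kept apart, falsifies $p$. Hence $\cl F[p]$ is in coNP, by a clocked
machine computable from $p$. If $\PT=\NP$, the Cook--Levin reduction and a
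fixed polynomial algorithm for satisfiability turn this machine effectively
into a $\PT$-rewriting. This settles case 3.

In case 1 there is no choice to make, so if the queries $h(q)$ entail $p$, then
at most $|p|$ of them do. In case 2 we have $h(q)=q$, so at most $|F|$ of them
are needed. In both cases, the corresponding images $h(D')$ and one fact for
each constant of $p$ form a witness of computably bounded size. By
Lemma~\ref{lem:small}, $\cl F$ is effectively $\EP(\neq)$-rewritable.
\end{proof}

\subsection{A Dichotomy for Pointwise Tractability}

For the following query classes, the hypotheses of Theorem~\ref{thm:point} are
also necessary.

\begin{thm}\label{thm:dich}
Suppose that the number of constants in a query of $\Q$ is bounded, or that
$\Q$ is a class of CQs closed under subqueries. Then the pointwise
$\Cl$-rewritable languages have a universal language iff $\Ds$ is monadic or
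$\Q$ is bounded. For $\Q=\UCQ$, they have one iff $\Ds$ is monadic.
\end{thm}

\begin{proof}
Both ``only if'' directions follow from Corollary~\ref{cor:point}.

Suppose that $\Ds$ is monadic, and fix an ontology $O$ and a query $q$. Up to
isomorphisms fixing $\const(q)$, a database is determined by its facts over
$\const(q)$ and by the number of other constants that satisfy exactly each
nonempty set of symbols. By (O2), increasing these numbers preserves membership
in $O[q]$. By Dickson's lemma, $O[q]$ has finitely many minimal members up to
such isomorphisms. By Lemma~\ref{lem:small}, every ontology is therefore
pointwise $\EP(\neq)$-rewritable. So the language that maps a program
enumerating a set $F$ of admissible pairs to $\cl F$ is universal.

Now let $\Q$ be bounded, with bound $k$, and of one of the first two kinds.
There are $b_1,\dots,b_r\in\Q$ such that each $q\in\Q$ is equivalent to a
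conjunction
\[
\rho_1(b_{l_1})\wedge\dots\wedge\rho_n(b_{l_n}),
\]
where each $\rho_v$ is a permutation moving finitely many constants, and all
constants of the conjunction occur in $q$. For the first kind, $q$ is
equivalent to $\bigvee_p p^{(k)}$. Up to renaming, this leaves finitely many
possibilities for $\const(q)$ together with the equivalence class of $q$, and
we choose a representative of each. For the second kind, $q$ is equivalent to
$q^{(k)}$, and we choose the members of $\Q$ with at most $k$ atoms, up to
renaming. In both cases a decomposition of $q$ can be computed by search.

A theory is a tuple $t=(\varphi_1,\dots,\varphi_r)$ of sentences or machines of
the syntax required by $\Cl$. Let $X_t$ be the set of admissible pairs $(D,q)$
such that $\varphi_{l_v}$ accepts $\rho_v^{-1}(D)$ for all $v$, using the
computed decomposition of $q$ and a fixed computable ordering of the constants.
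Call $t$ \emph{faulty} if the value of some $\varphi_l$ on some database
depends on the ordering, or if $X_t$ violates (O1) or (O2). Let $M(t)$ be the
set of all admissible pairs if $t$ is faulty, and $X_t$ otherwise.

The sets $X_t$ are uniformly decidable and faultiness is r.e., so this language
is enumerable. It is pointwise $\Cl$-rewritable, as $\Cl$ is closed under
conjunction and renaming. If $O$ is pointwise $\Cl$-rewritable, choose
$\varphi_l$ to be a $\Cl$-rewriting of $O[b_l]$. Conditions (O1) and (O2) give
$X_t=O$. So $t$ is not faulty and $M(t)=O$.
\end{proof}

\begin{rem}
Over a monadic $\Qs$, the classes of CQs and ACQs are bounded with $k=|\Qs|$.
For these two classes, a pointwise universal language therefore exists iff at
least one of the two schemas is monadic.
\end{rem}

\section{Concluding Remarks}

For enumerable languages over non-monadic schemas, we have determined when
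universal languages exist for CQs, ACQs and UCQs under pointwise and effective
tractability. Nonexistence persists under the usual notion of data complexity,
although the diagonalization can no longer use a rewriting algorithm. Effective
tractability separates CQs from their unions, unconditionally for $\FO$ and
$\AC$, and for $\PT$ exactly if $\PT\neq\NP$.

The universal languages constructed here are abstract, since their theories are
programs or tuples of rewritings. When $\Qs$ is not monadic and
$\ACQ\subseteq\Q$, Theorem~\ref{thm:fus} shows that no choice of syntax can
make their query answering decidable. Theorem~\ref{thm:dich} does not cover all
bounded classes whose queries have unboundedly many constants, and we have not
classified those.

\end{document}
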